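\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{bm,amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\title{The Optimal Width of Robust On-line Matrix Completion on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Capr}{\widehat{C}}
\newcommand{\qedsymbol}{\hfill$\blacksquare$}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}
\maketitle

\begin{abstract}
We study online schemes that receive one incomplete and possibly corrupted column at a time, fix $k$ coefficients and an outlier estimate for it, and never revise them. The $m$ rows are the nodes of a known graph. We determine how large the width $k$ must be for such a scheme to match the \emph{global} optimum of the Laplacian-regularized batch problem of rank $r$. The answer is a spectral index $h_r$ of the graph, which ranges from $r$ to $m$. A deterministic algorithm with width $k=O(\epsilon^{-2}h_r\log(2h_r/\epsilon))$ and $O(mk)$ memory stays within a factor $1+\epsilon$ of the batch optimum at all times, with no assumption on the data, the missing entries or the outliers. Conversely, on every connected graph, width $h_r$ is necessary for any constant factor, up to logarithms. We also show that without a graph, no width polynomial in $r$ and $\log m$ can fit even noiseless data.
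\end{abstract}

\section{INTRODUCTION}
Ratings, sensor readings and link loads arrive as streams of vectors in which most entries are absent and a few are badly wrong. Two kinds of structure make it possible to repair such data. The vectors lie close to a subspace of small dimension $r$, and their components often belong to the nodes of a graph along which the values vary slowly. When all the vectors are stored, both kinds can be imposed through a single cost function.

In the \emph{on-line} setting the vectors are not stored. The usual method keeps a matrix $\bm U$ with $r$ columns, fits each new vector by $\bm U\bm r_t$ plus a sparse outlier $\bm s_t$, and then updates $\bm U$ with all past pairs $(\bm r_\tau,\bm s_\tau)$ held fixed. Chouvardas, Abdullah, Claude and Draief \cite{source} added a graph to this method. They proved, under four assumptions, that the gradient of the cost tends to zero. The cost is not convex, so this does not bound its value. Nor does it say what the graph contributes.

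These two questions are the subject of this paper. We allow $\bm U$ to have $k\ge r$ columns, and ask for the smallest $k$ with which an online scheme can do as well as the best batch solution of rank $r$. This number turns out to be set by the graph.

\subsection{RELATED WORK}
The batch problem on graphs is due to \cite{KBBV}. The online template goes back to \cite{Mairal} and was applied to missing entries and outliers in \cite{Mardani,Feng,source}, with asymptotic analyses for i.i.d.\ data. Recovery guarantees for subspace tracking \cite{NDV} require incoherence and restrictions on the missing entries. Minimax rates for smooth low-rank matrices under random sampling are given in \cite{KR}. Worst-case bounds for predicting entries with graph side information are given in \cite{HPT}, where a dense square matrix is maintained in place of a thin factorization.

The closest work is on online PCA, where the coefficients are also irrevocable but every entry is observed. Additive error bounds appear in \cite{BGKL,KL}. Relative error is obtained in \cite{BLVZ}, with a width that grows logarithmically with the stream. Online factorization of a fully observed matrix in the $\gamma_2$ norm is studied in \cite{NTU}. In the batch setting, it is known that enlarging the rank by a condition number makes rank-constrained convex minimization tractable \cite{SGS,AS}.

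\subsection{OUR CONTRIBUTION}
Let $0=\mu_1\le\dots\le\mu_m$ be the eigenvalues of the Laplacian, let $\lambda_2$ be the weight of the graph term in the cost, and define
\begin{equation}
h_r=\max\{\,j\le m:\ (j-r)\,\lambda_2\mu_j\le r\,\}.\label{eq:h}
\end{equation}
Let $k^*$ be the least width $k\ge r$ at which some online scheme is always within a factor $2$ of the batch optimum. We prove that, for every connected weighted graph, every $\lambda_2>0$ and every $r$,
\begin{equation}
\frac{c\,h_r}{\Lambda^6}\ \le\ k^*\ \le\ C\,h_r\ln\frac{2h_r}{r},
\qquad \Lambda=\ln\Big(3m+\frac1{\lambda_2\mu_2}\Big).\label{eq:main}
\end{equation}
The upper bound (Theorem~\ref{thm:upper}) extends to any factor $1+\epsilon$. To the best of our knowledge, it is the first relative-error guarantee for online completion with arbitrary missing entries and outliers. The width does not depend on the length or the dynamic range of the stream, and the coupled $mr\times mr$ system of \cite{source} is never formed.

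The lower bound (Theorem~\ref{thm:lower}) holds for randomized schemes with unlimited memory and time. It shows that knowing the rank and taking $k=r$, as in \cite{source}, can lose a factor polynomial in $m$. Theorem~\ref{thm:design} shows that a superpolynomial increase in width is needed even when there are no outliers.

\emph{Notation:} Vectors and matrices are boldfaced. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The $i$--th entry of $\bm a$ is $a(i)$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\section{ROBUST MATRIX COMPLETION ON GRAPHS}
Let the graph have nonnegative symmetric weights $W_{ii'}$ and Laplacian $\bm L$, so that $\bm a^T\bm L\bm a=\sum_{i<i'}W_{ii'}(a(i)-a(i'))^2$. At step $t$ we see the entries of $\bm x_t\in\Real^m$ in a set $\Omega_t$. We write $\bm\Omega_t$ for the diagonal projector onto these entries. Following \cite{source}, the cost of explaining this column by a vector $\bm a$ and an outlier $\bm s$ is
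\begin{equation}
g_t(\bm a,\bm s)=\tfrac12\|\bm\Omega_t(\bm x_t-\bm a-\bm s)\|^2+\tfrac{\lambda_2}2\,\bm a^T\bm L\bm a+\lambda_3\|\bm s\|_1,\label{eq:g}
\end{equation}
where $\lambda_2\ge0$ and $\lambda_3>0$. For $1\le r\le m$, the batch optimum after $n$ steps is
\[
\OPT_n=\inf\Big\{\sum_{t=1}^n g_t(\bm a_t,\bm s_t):\ \mathrm{rank}\,[\bm a_1,\dots,\bm a_n]\le r,\ \ \bm s_1,\dots,\bm s_n\in\Real^m\Big\}.
\]
Problems of this kind are NP-hard already for $r=1$ with no graph and no outliers \cite{GG}.

The cost in \cite{source} also contains the ridge terms $\frac{\lambda_1}2(\|\bm U\|_F^2+\sum_t\|\bm r_t\|^2)$, which stand in for the rank. Since we constrain the rank itself, we omit them, and we return to them after Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\subsection{ONLINE SCHEMES}
An \emph{online scheme of width $k$} outputs $\bm r_t\in\Real^k$ and $\bm s_t\in\Real^m$ at step $t$, using only the first $t$ columns and possibly its own randomness. Its cost at time $n$ is $\min_{\bm U\in\Real^{m\times k}}\Capr_n(\bm U)$, where
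\[
\Capr_n(\bm U)=\sum_{t=1}^n g_t(\bm U\bm r_t,\bm s_t).
\]
Thus the matrix $\bm U$ may be refitted with hindsight, but the pairs $(\bm r_t,\bm s_t)$ may not. Up to normalization and the ridge terms, $\Capr_n$ is the function minimized by the robust algorithm of \cite{source}, which is a scheme of width $r$. A scheme is \emph{$\rho$-competitive} if its expected cost is at most $\rho\,\OPT_n$ for every stream and every $n$. Width $m$ is trivially $1$-competitive.

\section{THE ALGORITHM}
Fix $\epsilon\in(0,1]$ and put
\[
h=h_r,\qquad \kappa=\frac{2h}r,\qquad p=\Big\lceil\frac{576\,h}{\epsilon^2}\Big\rceil,\qquad q=\Big\lceil\log_2\frac{160\kappa}\epsilon\Big\rceil,\qquad k=h+pq .
\]
Note that $h\ge r$, so $\kappa\ge2$. We work in the variable $\bm y=\bm H^{1/2}\bm a$, where $\bm H=\bm I_m+\lambda_2\bm L$, and define
\[
f_t(\bm y,\bm s)=g_t(\bm H^{-1/2}\bm y,\bm s),\qquad f_t(\bm y)=\min_{\bm s}f_t(\bm y,\bm s).
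\]
For fixed $\bm s$, the function $f_t(\cdot,\bm s)$ is half the squared norm of an affine map, and its Hessian is at most $\bm I_m$. Hence $f_t(\cdot)$ is nonnegative and convex with a $1$-Lipschitz gradient, and
\begin{equation}
\|\nabla f_t(\bm y)\|^2\le2f_t(\bm y),\qquad f_t(\bm y+\bm e,\bm s)\le2f_t(\bm y,\bm s)+\|\bm e\|^2 .\label{eq:smooth}
\end{equation}

Let the columns of $\bm\Phi\in\Real^{m\times h}$ be the first $h$ orthonormal eigenvectors of $\bm L$. Let $\mathcal V_0$ be their span and let $\bm P=\bm I_m-\bm\Phi\bm\Phi^T$. If $h<m$, then \eqref{eq:h} gives $1+1/(\lambda_2\mu_{h+1})<(h+1)/r\le\kappa$. Keeping only the graph term of \eqref{eq:g}, we obtain
\begin{equation}
\|\bm P\bm y\|^2\le2\kappa f_t(\bm y)\quad\text{for all }\bm y,\label{eq:graph}
\end{equation}
which is trivial if $h=m$. This inequality controls the unobserved entries, whatever $\Omega_t$ is.

The matrix maintained by the algorithm is
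\begin{equation}
\bm U_t=\bm H^{-1/2}\,[\bm\Phi,\bm Z_1,\dots,\bm Z_q].\label{eq:U}
\end{equation}
Each block $\bm Z_j$ is $m\times p$, and its nonzero columns are orthonormal and orthogonal to $\mathcal V_0$. One block $\bm Z$ is \emph{active}, and $\mathcal V$ denotes the span of $\bm\Phi$ and $\bm Z$.

Time is divided into \emph{phases}. A phase has a budget $\Gamma$, a threshold $\theta=2\Gamma/p$, the amount $J$ spent so far, and a matrix $\bm N\succeq0$ that summarizes past gradients. There are three operations.
\begin{itemize}
\item \textsc{NewPhase}$(\Gamma')$ sets $\Gamma=\Gamma'$, $J=0$ and $\bm N=\bm 0$. It makes the next block in cyclic order active, and erases that block.
\item \textsc{Promote} acts only if $\|\bm N\|=\theta$. It writes a top unit eigenvector $\bm z$ of $\bm N$ into an empty column of $\bm Z$, and subtracts $\theta\bm z\bm z^T$ from $\bm N$.
\item \textsc{Shrink} acts only if $\bm N$ has rank $p$. It lowers all nonzero eigenvalues of $\bm N$ by the smallest of them.
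\end{itemize}
Promotion is the rule of Karnin and Liberty \cite{KL}, applied to gradients in place of residuals. Shrinking is Liberty's Frequent Directions sketch \cite{Liberty}.

The steps are summarized as Algorithm~\ref{alg}. Two of its features keep the width bounded. A column is processed in fractions $\eta$, so that each promotion is paid for out of the budget. Blocks are reused, and \eqref{eq:graph} limits the damage that this does to old columns.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$\lambda_2$, $\lambda_3$, $\bm L$, $r$, $\epsilon$}
\KwOut{Matrices $\bm U_t$ and vectors $\bm r_t$, $\bm s_t$}
\textbf{Initialize:} all blocks zero, $\Gamma=0$\;
\For{$t=1,2,\ldots$}{
 $\bm y_t\leftarrow\arg\min_{\mathcal V_0}f_t$ and $\gamma_t\leftarrow f_t(\bm y_t)/\kappa$\;
 \If{$\gamma_t>0$}{
  \lIf{$\gamma_t>2\Gamma$}{\textsc{NewPhase}$(\gamma_t)$}
  $\bm y_t\leftarrow\bm0$, $\omega\leftarrow1$\;
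  \While{$\omega>0$}{
   $\bm v\leftarrow\arg\min_{\mathcal V}f_t$ and $\bm w\leftarrow\nabla f_t(\bm v)$\;
   Take the largest $\eta\le\omega$ with $\|\bm N+\eta\bm w\bm w^T\|\le\theta$ and $J+\eta f_t(\bm v)\le\Gamma$\;
   $\bm N\leftarrow\bm N+\eta\bm w\bm w^T$, \ $J\leftarrow J+\eta f_t(\bm v)$, \ $\bm y_t\leftarrow\bm y_t+\eta\bm v$, \ $\omega\leftarrow\omega-\eta$\;
   \eIf{$J=\Gamma$}{\textsc{NewPhase}$(2\Gamma)$, \ $\bm y_t\leftarrow\bm0$, \ $\omega\leftarrow1$\;}{\textsc{Promote}, then \textsc{Shrink}\;}
  }
 }
 Let $\bm r_t$ be $\bm\Phi^T\bm y_t$ on the first $h$ coordinates, $\bm Z^T\bm y_t$ on the active block, and zero elsewhere\;
 Let $\bm s_t=\arg\min_{\bm s}f_t(\bm y_t,\bm s)$, and let $\bm U_t$ be given by \eqref{eq:U}\;
}
\caption{Fixed-Width Robust Matrix Completion on Graphs}\label{alg}
\end{algorithm}

The minima exist because $f_t$ is convex, piecewise quadratic and bounded below. As in \cite{source}, we assume that these convex subproblems are solved exactly.

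\section{GLOBAL PERFORMANCE}
\begin{thm}\label{thm:upper}
For every graph, Algorithm~\ref{alg} has width $k=O\big(\epsilon^{-2}h_r\ln\frac{2h_r}{r\epsilon}\big)$. For every stream and every $n$,
\[
\Capr_n(\bm U_n)\le(1+\epsilon)\,\OPT_n
\qquad\text{and}\qquad
\sum_{t=1}^n g_t(\bm U_t\bm r_t,\bm s_t)\le(1+\epsilon)\,\OPT_n .
\]
\end{thm}
In words, both the factorization held at time $n$ and the completions announced along the way are nearly as good as the best rank-$r$ solution chosen with hindsight.

A \emph{pass} is one execution of the inner loop. For pass $i$ we write $t_i,\bm v_i,\bm w_i,\eta_i$ for the values used in it.

\begin{lem}\label{lem:sketch}
A phase makes at most $p$ promotions, and its passes satisfy $\sum_i\eta_i\bm w_i\bm w_i^T\preceq2\theta\bm I_m$.
\end{lem}
\emph{Proof of Lemma~\ref{lem:sketch}.}
Since $\bm v$ minimizes $f_t$ on $\mathcal V$, we have $\bm w\perp\mathcal V$. A promotion removes its eigenvector from the range of $\bm N$. By induction, this range is always orthogonal to $\mathcal V$. In particular, the promoted vectors are orthonormal and orthogonal to $\mathcal V_0$, as required in \eqref{eq:U}.

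By \eqref{eq:smooth}, the total trace added to $\bm N$ is at most $2J\le2\Gamma=p\theta$. A promotion removes trace $\theta$, and a shrink by $\delta$ removes trace $p\delta$. So there are at most $p$ promotions, and the amounts $\delta$ sum to at most $\theta$. Therefore
\[
\sum_i\eta_i\bm w_i\bm w_i^T\preceq\theta\bm Z\bm Z^T+\bm N+\theta\bm I_m\preceq2\theta\bm I_m,
\]
because $\|\bm N\|\le\theta$ and $\bm N\bm Z=\bm0$. \qedsymbol

\begin{lem}\label{lem:phase}
Let $\bm b_1,\bm b_2,\ldots$ span a space of dimension at most $r$. For any set $I$ of passes from one phase, with $\beta_I=\sum_{i\in I}\eta_if_{t_i}(\bm b_{t_i})$,
\[
\sum_{i\in I}\eta_if_{t_i}(\bm v_i)\le\beta_I+\frac\epsilon6\sqrt{\Gamma\beta_I}.
\]
\end{lem}
\emph{Proof of Lemma~\ref{lem:phase}.}
The gradient $\bm w_i$ is orthogonal to $\bm v_i$ and to $\mathcal V_0$. By convexity,
\[
f_{t_i}(\bm v_i)\le f_{t_i}(\bm b_{t_i})-\bm w_i^T\bm P\bm b_{t_i}.
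\]
By Lemma~\ref{lem:sketch}, the matrix with columns $\sqrt{\eta_i}\,\bm w_i$ has operator norm at most $\sqrt{2\theta}$. The matrix with columns $\sqrt{\eta_i}\,\bm P\bm b_{t_i}$ has rank at most $r$, so by \eqref{eq:graph} its nuclear norm is at most $\sqrt{2r\kappa\beta_I}$. The inner product of the two matrices is thus bounded in absolute value by
\[
\sqrt{4\theta r\kappa\beta_I}=4\sqrt{h\Gamma\beta_I/p}\le\frac\epsilon6\sqrt{\Gamma\beta_I}.\tag*{$\blacksquare$}
\]

Before using the lemmas, we check that every step terminates. If $\|\bm N\|<\theta$ before a pass, then the rank-one update brings at most one eigenvalue up to $\theta$, and this eigenvalue is removed. So $\|\bm N\|<\theta$ before every pass. Each pass finishes the column, makes a promotion, or ends the phase.

The inner loop is entered with $\Gamma\ge\gamma_t/2$. Since $f_t(\bm v)\le\kappa\gamma_t$, column $t$ cannot exhaust a fresh phase with $\Gamma>\kappa\gamma_t$. Hence a column takes $O(p\ln\kappa)=O(k)$ passes at worst. Over the whole stream, there is one pass per column plus at most $p+1$ per phase.

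\medskip
\emph{Proof of Theorem~\ref{thm:upper}.}
Fix $\bm b_1,\dots,\bm b_n$ spanning a space of dimension at most $r$, and let $\beta=\sum_{t\le n}f_t(\bm b_t)$. The infimum of $\beta$ over such choices is $\OPT_n$, so it suffices to prove the two bounds with $\beta$ in its place.

We first show that every budget used up to time $n$ is at most $4\beta$. There are two ways to open a phase. If it is opened with budget $\gamma_t$, then \eqref{eq:smooth} and \eqref{eq:graph} give
\[
\kappa\gamma_t\le f_t(\bm b_t-\bm P\bm b_t)\le(2+2\kappa)f_t(\bm b_t)\le4\kappa\beta .
\]
Otherwise its budget is $2\Gamma$, where the previous phase spent all of its budget $\Gamma$. Within one phase, the fractions of a given column sum to at most $1$. Lemma~\ref{lem:phase}, applied to all passes of the previous phase, gives $\Gamma\le\beta+\frac16\sqrt{\Gamma\beta}$. Hence $\Gamma\le2\beta$, which proves the claim. The budgets $\Gamma_j$ at least double from one phase to the next, so $\sum_j\Gamma_j\le8\beta$.

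A column with $\gamma_t=0$ has cost zero and uses only the columns $\bm\Phi$, which never change. We may ignore such columns. Every other column is finished in some phase, and $\bm y_t$ is a convex combination of its vectors $\bm v_i$ from that phase. In particular $\bm y_t\in\mathcal V$, and so $g_t(\bm U_t\bm r_t,\bm s_t)=f_t(\bm y_t)$.

Let $\beta_j$ be the sum of $f_t(\bm b_t)$ over the columns finished in phase $j$. By convexity, Lemma~\ref{lem:phase} and the Cauchy--Schwarz inequality,
\begin{equation}
\sum_{t\le n}f_t(\bm y_t)\le\sum_j\Big(\beta_j+\frac\epsilon6\sqrt{\Gamma_j\beta_j}\Big)\le\beta+\frac{\epsilon\sqrt8}6\,\beta\le\Big(1+\frac\epsilon2\Big)\beta .\label{eq:causal}
\end{equation}
This proves the second bound.

For the first bound, we decode column $t$ with $\bm U_n$. If its block has not been erased since step $t$, then $\bm U_n\bm r_t=\bm U_t\bm r_t$, because later promotions fill positions where $\bm r_t$ is zero. Otherwise the block has changed from $\bm Z$ to some $\bm Z'$ with $\|\bm Z'\|\le1$. Then $\bm H^{1/2}\bm U_n\bm r_t=\bm y_t+\bm e$, where $\bm e=(\bm Z'-\bm Z)\bm Z^T\bm y_t$ and $\|\bm e\|\le2\|\bm P\bm y_t\|$. By \eqref{eq:smooth} and \eqref{eq:graph},
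\[
g_t(\bm U_n\bm r_t,\bm s_t)\le(2+8\kappa)f_t(\bm y_t)\le10\kappa f_t(\bm y_t).
\]
The values $f_t(\bm y_t)$ of the columns finished in phase $j$ sum to at most $\Gamma_j$. An erased phase is at least $q$ phases older than the current one, so the budgets of the erased phases sum to at most $2^{1-q}\cdot4\beta$. Their columns therefore cost at most $80\kappa2^{-q}\beta\le\epsilon\beta/2$. Adding this to \eqref{eq:causal} completes the proof. \qedsymbol

\subsubsection*{Complexity and Ridge Terms}
The state consists of $\bm U_t$ and a matrix of rank at most $p$, which is $O(mk)$ numbers. The square root of $\bm H$ is not needed if the algorithm is run with the inner product $\bm a^T\bm H\bm a'$. A pass then consists of a Huber regression in at most $h+p$ unknowns, a linear solve with $\bm H$, and a rank-one update of $\bm N$.

Now let $C_n(\bm U)$ be the cost of \cite{source}. It includes the ridge terms, is minimized over all $(\bm r_t,\bm s_t)$, and is divided by $n$. Suppose that $\lambda_2\mu_2>0$ and that the data are bounded, and discard columns with no observed entry. Then $f_t(\bm y_t)\le f_t(\bm0)$ bounds the $\bm r_t$. Using the coefficients $n^{-1/4}\bm r_t$, we get
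\[
C_n(n^{1/4}\bm U_n)\le(1+\epsilon)\inf_{\bm U\in\Real^{m\times r}}C_n(\bm U)+O(n^{-1/2}).
\]
This is a global counterpart of the stationarity theorem of \cite{source}.

\section{OPTIMALITY OF THE WIDTH}
\begin{thm}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\lambda_2\mu_2>0$, let $\Lambda$ be as in \eqref{eq:main}, and let $\rho\ge1$. If
\[
r\le k\le\frac{c_0\,h_r}{\rho^3\Lambda^6},
\]
then there is a random stream, of length $n\le2m$, on which every online scheme of width $k$ has expected cost greater than $\rho\,\E\,\OPT_n$. In particular, no such scheme is $\rho$-competitive.
\end{thm}
The idea is to find many disjoint regions of the graph on which a smooth signal can take independent signs. The first observation of each region is an outlier that hides its sign. A scheme cannot commit to the right outlier value, so it has to separate that region from all earlier ones. This uses up its width.

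The first lemma provides the regions. It is a form of the higher-order Cheeger inequality \cite{LGT,LRTV}. We include a proof, which combines Gaussian rounding as in \cite{LRTV} with Maz'ya's dyadic truncation \cite{Mazya}.

\begin{lem}\label{lem:cores}
There are absolute constants $c_1,C_1>0$ such that the following holds. Let $\Lambda\ge\ln(3m)$, and let $N$ and $h\le m$ be integers with $1\le N\le c_1h/\Lambda^5$. Then there are vectors $\bm\psi_1,\dots,\bm\psi_N\in[0,1]^m$ with disjoint supports, and sets $K_1,\dots,K_N$ of a common size $\sigma\ge1$, such that
\[
\bm\psi_j=1\text{ on }K_j,\qquad\bm\psi_j^T\bm L\bm\psi_j\le C_1\Lambda^2\mu_h\,\sigma .
\]
\end{lem}
\emph{Proof of Lemma~\ref{lem:cores}.}
Let $\bm\varphi_1,\dots,\bm\varphi_m\in\Real^h$ be the rows of the matrix of the first $h$ eigenvectors. Then
\[
\sum_i\|\bm\varphi_i\|^2=\sum_{i,i'}(\bm\varphi_i^T\bm\varphi_{i'})^2=h,\qquad\sum_{i<i'}W_{ii'}\|\bm\varphi_i-\bm\varphi_{i'}\|^2\le h\mu_h .
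\]
Let $M=\lfloor c'h/\Lambda^4\rfloor$ for a small constant $c'$. Taking $c_1$ much smaller than $c'$, we have $M\ge2$. For $\bm z\in\Real^M$ put
\[
\chi_j(\bm z)=\Big(|z(j)|-\max_{l\ne j}|z(l)|\Big)_+ .
\]
At most one of these numbers is nonzero. Draw an $M\times h$ standard Gaussian matrix $\bm G$ and set $u_j(i)=\chi_j(\bm G\bm\varphi_i)$. The vectors $\bm u_1,\dots,\bm u_M$ have disjoint supports.

(i) \emph{Energy.} We have $\sum_j(\chi_j(\bm z)-\chi_j(\bm z'))^2\le8\|\bm z-\bm z'\|_\infty^2$ and $\E\|\bm G\bm\varphi\|_\infty^2\le C\Lambda\|\bm\varphi\|^2$. By symmetry in $j$,
\[
\E\,\bm u_j^T\bm L\bm u_j\le C\Lambda h\mu_h/M .
\]

(ii) \emph{Mass.} Let $\zeta$ be the gap between the two largest absolute entries of a standard Gaussian $\bm z\in\Real^M$. Clearly $\E\zeta^4\le C\Lambda^2$. Define $\tau$ by $\Pr(|z(1)|>\tau)=1/M$, so that $1/2\le\tau\le\sqrt{2\Lambda}$. The usual Gaussian tail bounds give $\Pr(|z(1)|>\tau+1/\tau)\ge c/M$. So with probability at least $c$, one absolute entry exceeds $\tau+1/\tau$ and no other exceeds $\tau$. Hence $\E\zeta^2\ge c/\Lambda$ and
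\[
\E\|\bm u_j\|^2=h\,\E\zeta^2/M\ge ch/(M\Lambda).
\]
The function $\chi_j^2$ is even, so its Hermite expansion has only even degrees. Its covariance at two $\varrho$-correlated standard Gaussian vectors is therefore at most $\varrho^2\,\E\chi_j^4=\varrho^2\,\E\zeta^4/M$. By homogeneity,
\[
\mathrm{Var}\,\|\bm u_j\|^2\le\sum_{i,i'}(\bm\varphi_i^T\bm\varphi_{i'})^2\,\frac{\E\zeta^4}M\le\frac{Ch\Lambda^2}M\le\frac1{16}\big(\E\|\bm u_j\|^2\big)^2
\]
if $c'$ is small. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ the mass of $\bm u_j$ is at least half its mean and the energy is at most four times its mean. So for some $\bm G$, at least $M/2$ of the $\bm u_j$ are nonzero and satisfy $\bm u_j^T\bm L\bm u_j\le C\Lambda^2\mu_h\|\bm u_j\|^2$.

(iii) \emph{Flattening.} For such a vector $\bm u$ and $l\in\mathbb Z$, let
\[
\bm u^{(l)}=\min(\bm u,2^{l+1})-\min(\bm u,2^l),\qquad K^{(l)}=\{i:u(i)\ge2^{l+1}\}.
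\]
Along any edge, the increments of the $\bm u^{(l)}$ have the same sign and add up to the increment of $\bm u$. So their energies sum to at most that of $\bm u$. Also $\sum_l4^l|K^{(l)}|\ge\|\bm u\|^2/16$. Hence, for some $l$ with $K^{(l)}\neq\emptyset$, the vector $\bm\psi=2^{-l}\bm u^{(l)}$ has energy at most $C\Lambda^2\mu_h|K^{(l)}|$. It equals $1$ on $K^{(l)}$.

The sizes of the resulting sets fall into at most $2\Lambda$ dyadic classes. One class contains at least $M/(4\Lambda)\ge N$ of them. Trimming these to a common size loses at most a factor $2$. \qedsymbol

\medskip
The second lemma is the determinant argument for online leverage scores, as in \cite{CMP}. We write $\bm d_{<j}$ for the first $j-1$ entries of $\bm d$.

\begin{lem}\label{lem:det}
Let $A,D\ge1$ and $I\subseteq\{1,\dots,N\}$. Suppose that the vectors $\bm d_j$, $j\in I$, lie in a subspace of $\Real^N$ of dimension at most $k$, and that
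\[
|d_j(j)|\ge\tfrac12,\qquad\|(\bm d_j)_{<j}\|\le A,\qquad\|\bm d_j\|\le D .
\]
Then $|I|\le16A^2k\ln(1+D^2)$.
\end{lem}
\emph{Proof of Lemma~\ref{lem:det}.}
Let the columns of $\bm Q$ be an orthonormal basis of the subspace. Denote its rows by $\bm q_i^T$, and put $\bm M_j=D^{-2}\bm I+\sum_{i\le j}\bm q_i\bm q_i^T$. For $j\in I$ write $\bm d_j=\bm Q\bm y$. Then $\bm y^T\bm M_{j-1}\bm y\le1+A^2\le2A^2$, and so
\[
\tfrac14\le(\bm q_j^T\bm y)^2\le2A^2\,\bm q_j^T\bm M_{j-1}^{-1}\bm q_j .
\]
Thus $\det\bm M_j/\det\bm M_{j-1}\ge1+1/(8A^2)\ge e^{1/(16A^2)}$. The other such ratios are at least $1$, and $\det\bm M_N/\det\bm M_0\le(1+D^2)^k$. \qedsymbol

\medskip
\emph{Proof of Theorem~\ref{thm:lower}.}
Put $h=h_r$ and
\[
\alpha=\frac1{1024\rho},\qquad v=\frac{\lambda_3}\alpha,\qquad\ell=\Big\lfloor\frac{c_2h}{r\rho\Lambda^5}\Big\rfloor,\qquad N=r\ell,
\]
where $c_2=\min\{1,c_1,1/(2048C_1)\}$. If $c_0$ is small enough, the hypothesis gives
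\begin{equation}
h\ge2r,\qquad\rho\le m,\qquad\ell\ge256\rho,\qquad N\ge\frac{c_2h}{2\rho\Lambda^5}.\label{eq:param}
\end{equation}
By \eqref{eq:h}, $\lambda_2\mu_h\le2r/h$. So the vectors from Lemma~\ref{lem:cores} satisfy
\begin{equation}
\ell\,\lambda_2\,\bm\psi_j^T\bm L\bm\psi_j\le\alpha\sigma .\label{eq:energy}
\end{equation}

\emph{The stream.} Draw independent uniform signs $\xi_1,\dots,\xi_N$. Split $\{1,\dots,N\}$ into $r$ intervals of length $\ell$, and treat them in order. For an interval $T$, let $\bm b_T=v\sum_{j\in T}\xi_j\bm\psi_j$ and present the following $2\ell$ columns.
\begin{itemize}
\item For each $j\in T$ in increasing order, \emph{probe} $j$ is observed on $K_1\cup\dots\cup K_j$. It equals $\bm b_T$ on $K_1\cup\dots\cup K_{j-1}$ and is zero on $K_j$.
\item Then $\ell$ \emph{clean} columns are observed on $K_1\cup\dots\cup K_N$, where they equal $\bm b_T$.
\end{itemize}
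The stream up to and including probe $j$ is independent of $\xi_j$.

We measure all costs in units of $v^2\sigma$. Explaining the columns of each interval by $\bm b_T$ gives a solution of rank $r$. It pays $\alpha$ for the outlier in each probe. By \eqref{eq:energy}, its expected graph term is at most $\alpha/2$ per column. So $\E\,\OPT_{2N}\le2N\alpha$.

\emph{Reduction to averages.} Suppose that some scheme of width $k$ has cost $\mathcal C$ with $\E\,\mathcal C\le2\rho N\alpha$. Let $\bm U$ be the matrix of least norm that attains $\mathcal C$. For a given column, let $x(i)$, $s(i)$ and $z(i)$ be the averages over $K_i$ of $\bm x_t/v$, $\bm s_t/v$ and $\bm U\bm r_t/v$. The vectors $\bm z\in\Real^N$ of all columns lie in one subspace of dimension at most $k$. By Jensen's inequality, the cost of the column is at least
\begin{equation}
\sum_{i:\ K_i\text{ observed}}\Big(\tfrac12\big(x(i)-z(i)-s(i)\big)^2+\alpha|s(i)|\Big).\label{eq:avg}
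\end{equation}
Let $e_j$, $\bm z_j$ and $s_j(\cdot)$ be the cost and the averages of probe $j$. Let $e_j'$ and $\bm z_j'$ be those of the cheapest clean column of the interval containing $j$. Then $\sum_j(e_j+e_j')\le\mathcal C$. Call $j$ \emph{good} if
\[
\text{(a) }\ \xi_js_j(j)\ge0,\qquad\text{(b) }\ e_j+e_j'\le\tfrac1{32},\qquad\text{(c) }\ |z_j'(j)-\xi_j|\le\tfrac14 .
\]

The outlier estimate for probe $j$ is independent of $\xi_j$, so (a) has probability at least $1/2$. At most $32\,\mathcal C$ indices violate (b). Each index violating (c) contributes at least $\alpha/4-\alpha^2/2\ge\alpha/8$ to \eqref{eq:avg} for the cheapest of $\ell$ clean columns. So at most $8\,\mathcal C/(\alpha\ell)$ indices violate (c). Both counts have expectation at most $N/16$. The expected number of good indices is thus at least $3N/8$. We fix an outcome with at least $N/4$ of them.

\emph{Counting dimensions.} For good $j$, put $\bm d_j=\bm z_j'-\bm z_j$. We check the three hypotheses of Lemma~\ref{lem:det}.

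Probe $j$ is zero on $K_j$, so (b) and \eqref{eq:avg} give $|z_j(j)+s_j(j)|\le1/4$. With (a), this gives $\xi_jz_j(j)\le1/4$. With (c), it follows that $|d_j(j)|\ge1/2$.

By \eqref{eq:avg}, a column of cost $e$ has $\|\bm x-\bm z\|\le\sqrt{2e}+e/\alpha$ on its observed indices. The two columns that define $\bm d_j$ have the same data on $K_1,\dots,K_{j-1}$. Hence $\|(\bm d_j)_{<j}\|\le1/2+32\rho\le33\rho$.

Finally, let $\bm a=\bm U\bm r_t$ be either of the two decoded columns. Its graph term is at most $v^2\sigma/32$, so any two of its entries differ by at most
\[
\sqrt{2\,\bm a^T\bm L\bm a/\mu_2}\le v\sqrt{m/(\lambda_2\mu_2)}\le v\exp(\Lambda).
\]
Its average over $K_j$ is at most $34\rho v$ in absolute value. Since $\rho,N\le m$, we get $\|\bm d_j\|\le\exp(C\Lambda)$.

Lemma~\ref{lem:det} now gives $N/4\le C\rho^2k\Lambda$. By \eqref{eq:param}, $k\ge ch/(\rho^3\Lambda^6)$, where $c$ does not depend on $c_0$. This is a contradiction if $c_0$ is small. \qedsymbol

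\subsubsection*{Ridge Terms}
Suppose that the ridge terms, with $\lambda_1>0$, are charged both to the scheme and to the batch solution. Then the lower bound holds, with a longer stream, for \emph{every} graph and every $\lambda_2\ge0$, with $\Lambda=\ln(3m+\lambda_3/\lambda_1)$.

To see this, present each column $M=\lceil2m(\lambda_1/\lambda_3)^2\rceil$ times in a row, and use $Mv^2\sigma$ as the unit of cost. With a balanced factorization, the batch solution pays at most $\lambda_1v\sqrt{2rmNM}$ for the ridge terms. This is at most $N\alpha$ units, which changes $\rho$ only by a constant factor.

Replace the $M$ answers of the scheme to each column by their average. This preserves the independence used for (a), and by convexity it does not increase the cost. Connectivity was used only to bound $\|\bm d_j\|$. By Markov's inequality, some outcome has at least $N/4$ good indices and also $\mathcal C\le16\rho N\alpha$. The ridge terms are at least $\lambda_1\|\bm U[\bm r_1,\bm r_2,\ldots]\|_F$. So in this outcome every vector $\bm z$ has norm at most $16\rho N\sqrt{M\sigma}\,\lambda_3/\lambda_1\le\exp(C\Lambda)$, as needed.

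\subsection{THE CASE WITHOUT OUTLIERS}
Now let $\bm s_t=\bm0$ be imposed both on the scheme and on the batch solution. Theorem~\ref{thm:upper} is unchanged. Theorem~\ref{thm:lower} remains true if the completed columns themselves are irrevocable and must span at most $k$ dimensions. For this, take $v=1$, leave $K_j$ unobserved in probe $j$, and replace (a) by $\xi_jz_j(j)\le0$. The bound on $\|\bm d_j\|$ then uses the average over $K_1$, and the index $j=1$ is discarded.

If only the coefficients $\bm r_t$ are irrevocable, we do not know the optimal width. It is, however, far from $r$. With complete noiseless data, Gram--Schmidt gives an exact scheme of width $r$. With missing entries we have the following.

\begin{thm}\label{thm:design}
Let $\lambda_2=0$ and $\bm s_t=\bm0$. For every prime $d\ge5$ and $m=2^{d^2}$, there is $r=2^{O(d\log\log d/\log d)}$ such that every scheme with a finite competitive ratio has width $k\ge2^{d-1}$. In particular, no width polynomial in $r$ and $\log m$ suffices.
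\end{thm}
\emph{Proof of Theorem~\ref{thm:design}.}
We use the designs of Nisan and Wigderson \cite{NW}. Let $j=\lceil d/\log_2d\rceil<d$. The graphs of the polynomials of degree at most $j$ over $\mathbb F_d$ are $d^{j+1}\ge2^d$ subsets of $\mathbb F_d^2$. Each has size $d$, and any two share at most $j$ points. Choose $2^d$ of them and call them $T_1,\dots,T_{2^d}$.

Index the rows by the points $y$ of the cube $\{0,1\}^{\mathbb F_d^2}$. Let $F_l(y)$ be a function of the coordinates in $T_l$ only. Let the $2^d$ values of all these functions be independent standard Gaussians. The stream has $2^d$ stages. Stage $l$ has one column for each subcube whose free coordinates are $T_l$. This column is observed on the subcube, where it equals $F_l$. Every row is observed exactly once per stage.

Let $u=\sum_lF_l$. On a subcube of stage $l$, the function $u-F_l$ is a multilinear polynomial of degree at most $j$ in $d$ variables. These polynomials form a space of dimension $r_0=\sum_{i\le j}\binom di\le(ed/j)^j$. Take $r_0$ generic polynomials of degree at most $j$ on the whole cube. They restrict to a basis of this space on each of the finitely many subcubes. Together with $u$, they fit every column exactly. So $\OPT_n=0$ for $r=r_0+1$, which has the stated size. A scheme with a finite ratio must therefore have cost zero almost surely.

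Before stage $l$, let $\bm U'$ be the matrix of least norm that fits all earlier columns with the committed coefficients. It is independent of $F_l$. Let $E_y\subseteq\Real^k$ be the span of the coefficient vectors of the earlier columns in which row $y$ was observed.

Consider a column of stage $l$ with coefficients $\bm r_t$, and an observed row $y$ with $\bm r_t\in E_y$. Row $y$ of the final matrix $\bm U$ agrees with row $y$ of $\bm U'$ on $E_y$. Hence $(\bm U'\bm r_t)(y)=F_l(y)$. Almost surely, no vector in the range of $\bm U'$ agrees with $F_l$ on $k+1$ points of one subcube. So for all but at most $k$ of the $2^d$ observed rows, the space $E_y$ grows.

Each stage thus raises $\sum_y\dim E_y$ by at least $m(1-k2^{-d})$. This sum never exceeds $mk$. After $2^d$ stages we get $2^d-k\le k$. The last claim follows because $r\log m=2^{o(d)}$. \qedsymbol

\section{EXAMPLES}
We evaluate $h_r$ for some graphs with unit weights. For connected graphs of this kind with $\lambda_2\ge m^{-C}$, we have $\Lambda=O(\log m)$.

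\emph{Communities.} The synthetic ratings experiment of \cite{source} uses $m_c$ disjoint cliques. If these have equal size, then $\mu_j=0$ for $j\le m_c$ and $\mu_j=m/m_c$ otherwise. So $h_r\le\max\{m_c,2r\}$ as soon as $\lambda_2\ge m_c/m$. The width does not depend on the number of users.

\emph{Expanders.} For bounded-degree expanders, $h_r\asymp\min\{m,\ r+r/\lambda_2\}$. For constant $\lambda_2$ and $\epsilon$, Algorithm~\ref{alg} has width $O(r)$.

\emph{Grids.} On a grid of fixed dimension $d$, we have $\mu_j\asymp(j/m)^{2/d}$ for $j\ge2$. Hence
\[
h_r\asymp\min\big\{m,\ r+(r/\lambda_2)^{d/(d+2)}\,m^{2/(d+2)}\big\}.
\]
For constant $r$ and $\lambda_2$, the optimal width is $m^{2/3}$ on a path and $m^{1/2}$ on a square grid, up to logarithms. On the square grid, Theorem~\ref{thm:lower} shows that every scheme of width $r$ loses a factor of at least $m^{1/6-o(1)}$ on some stream.

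\emph{A negligible graph term.} If $\lambda_2\mu_m\le1/m$, then $h_r=m$. For a connected graph with $\lambda_2\ge m^{-C}$, even data of rank one then require width $m$, up to logarithms. In the worst case, a thin robust online factorization is thus possible only because of the graph.

\end{document}
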